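# How much must scientists talk? On the Cost of Dividing an Expanding Frontier

Claude

*Autonomous unpublished manuscript*

## Abstract

When experiments reveal the hypotheses that can be tested next, a discovery system can keep one shared record of its search or divide the work among separate states. We determine, up to a logarithmic factor, how much communication this division requires in the worst case when the hypothesis graph is unknown. For one-way frontiers, where a hypothesis reveals its follow-ups but not its predecessors, the answer is all or nothing. For every $\varepsilon>0$ there are worlds with at most $N$ hypotheses and out-degree bounded in terms of $\varepsilon$ in which one state finds every true hypothesis with $N$ tests. Yet polynomially many states, each testing at most $(1-\varepsilon)N$ hypotheses, must receive $\Omega(N)$ bits in total to find half of them. The bound holds for every acquisition rule and protocol, even when messages come from a planner who knows the world, and in that model it is tight. Without a planner, $O(N\log N)$ bits allow any division of a graph of bounded out-degree. In the same worlds, diverse priors cannot replace communication unless together they carry $\Omega(N)$ bits about the world. In contrast, on two-way frontiers of polylogarithmic degree and radius, $(N/t)\,\mathrm{polylog}\,N$ bits suffice for states with $t$ tests each.

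## 1 Introduction

Experiments settle hypotheses, and they also bring new ones into view. When several agents explore such an *expanding frontier*, the same hypothesis may be reached along many routes, and no agent knows what the others have tested unless it is told. A designer can prevent duplication by maintaining a shared record, or can drop the record and rely on differences between the agents to spread them out.

Anonymous (2027) formalise this choice in `ISLAND`, which compares one pooled belief state with $M$ isolated states under a common budget. They bound the cost of fragmentation for particular acquisition rules and show, in completion-time surrogates, that diverse commitments eventually outweigh it. They leave partial isolation open. Because their comparisons fix the acquisition rule, they also leave open whether fragmentation is the fault of the rule or of isolation itself.

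Earlier results suggest that little communication should be needed. On a fixed list of candidates, $M$ searchers obtain a speed-up of order $M$ without communicating (Fraigniaud et al., 2016). An unknown tree can be shared efficiently, with communication governed by its depth and the number of processors rather than by its size (Karp & Zhang, 1993; Wu & Kung, 1991). For general graphs, practice is divided. Some systems transmit nearly every node they generate (Stern & Dill, 1997), while others run diversified searches that transmit nothing (Holzmann et al., 2011). App. A discusses related work.

We show that on general one-way frontiers the first approach cannot be substantially improved. Unless a team exchanges a number of bits proportional to the size of the whole graph, one member must do essentially all the work. Reducing the largest workload by one per cent then costs as much communication, up to a logarithmic factor, as reducing it by any larger amount.

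**Contributions.**

1. **An all-or-nothing lower bound.** We construct one-way worlds in which states with local budget $(1-\varepsilon)N$ discover at most twice as many true hypotheses as their messages could have named outright (Thm. 3.1).
2. **A limit on epistemic diversity.** In these worlds, the discoveries of such states in isolation are bounded by the information their priors carry about the world (Cor. 3.2).
3. **Protocols.** We match the lower bound for bounded out-degree, up to a constant with a planner and a logarithm without one (Prop. 3.3). We also show that it fails on shallow two-way frontiers of small degree (Thm. 3.4).

## 2 Expanding-Frontier Discovery with Communication

**World and hypothesis graph.** A world $\mathcal W$ consists of a directed graph on at most $N$ hypotheses, a seed $s$, a truth value for each hypothesis, and distinct names from $\{1,\dots,N\}$. Write $\Gamma(h)$ for the follow-ups of $h$. The frontier is *two-way* if $g\in\Gamma(h)$ implies $h\in\Gamma(g)$, as in the edit-distance graph of `ISLAND`. We call the general case *one-way*. It arises when a result suggests a new question without revealing the other results that would have suggested it. The graph is not known in advance.

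**Tests and frontier expansion.** Each state has a private candidate set, initially $\{s\}$, and may test only its candidates. Testing $h$ reveals its truth value and adds $\Gamma(h)$ to the candidate set. As in `ISLAND`, false hypotheses also expose their follow-ups.

We take tests to be noiseless. This only strengthens lower bounds, since a state can add Gaussian noise itself. For upper bounds, if latent effects are separated from the threshold by $\zeta$ and the noise variance is $\sigma^2$, each test can be replaced by $O(1+\sigma^2\zeta^{-2}\log N)$ observations.

**Teams and messages.** A team consists of $M$ states with arbitrary acquisition rules and unlimited memory and computation. They may share randomness that is independent of the world, including random priors.

A message is a word made of bits and *citations*. A citation names a hypothesis, adds it to the recipient's candidate set, and costs $\lceil\log_2N\rceil$ bits. The communication $C$ is the total cost of everything received, counted once per recipient. If a state can observe arrival times, these count as part of its messages. A protocol may use an *editor*, who relays information but runs no tests.

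**The planner model.** For lower bounds we allow more. A *planner* who knows the world and all random choices sends each state one word before the search begins. This covers every interactive protocol, because the planner can deliver in advance everything that a state would have received.

**Budget and objective.** The *local budget* $t$ bounds the number of distinct hypotheses tested by each state. Let $D$ be the number of distinct true hypotheses, other than the seed, tested by at least one state, and let $J=\mathbb E[D]$. A single state with $t=N$ finds every reachable true hypothesis with $C=0$.

## 3 Theoretical Analysis

We describe the hard worlds, state the lower bound (Sec. 3.1) and its consequence for diversity (Sec. 3.2), and then give protocols (Sec. 3.3). All proofs are in App. B.

**The decoy world.** Fix a small $\gamma>0$ and a large integer $b$. Apart from a small tree at the seed, there are three kinds of hypotheses.

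- *Dead ends* make up almost the whole graph and have no follow-ups.
- *Decoys* have $b$ follow-ups. Each is a random decoy with probability $(1+\gamma)/b$, and otherwise a random dead end.
- *Chains* are disjoint paths of length $r$ that end in the true hypotheses. A chain hypothesis resembles a decoy, except that one of its follow-ups is the next member of its chain, which has no other predecessor.

### 3.1 One-way frontiers: communicate or duplicate

**Theorem 3.1** (All-or-nothing division of labour)**.** *For every $\varepsilon\in(0,1)$ there are $b\in\mathbb N$ and $c>0$ with the following property. For all sufficiently large $N$ and all $1\le M\le e^{cN}$, there is a random one-way world with at most $N$ hypotheses, out-degree at most $b$, and $\chi\ge cN/\log(MN)$ true hypotheses, each within distance $c^{-1}\log(MN)$ of the seed. In this world, every team of $M$ states with local budget $t\le(1-\varepsilon)N$, even with a planner, satisfies*

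$$D\le \frac{2C}{\log_2N}$$

*with probability at least $1-1/N$.*

If $M$ is polynomial in $N$, then $\chi=\Omega(N/\log N)$, and finding half of the true hypotheses requires $C=\Omega(N)$. Every true hypothesis is then within $O(\log N)$ steps of the seed, so the obstacle is not that a state lacks the budget to traverse a chain. Nor is it a shortage of tests in total, since $Mt$ may be any fixed power of $N$.

Two mechanisms combine. First, the decoys branching off a chain multiply at rate $1+\gamma$. A state can tell them from the chain only by having met them before, so it must meet a constant fraction of all decoys before it can follow even one chain (Lemma B.2).

Second, meeting that many decoys is expensive. They multiply so slowly that a state that skips more than a small fraction of the unfamiliar names runs out of decoys to test. Nearly all unfamiliar names are dead ends. The state therefore tests almost every dead end before it has met enough decoys (Lemma B.1).

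Both statements fail with probabilities small enough to survive a union bound over all messages. The information that would help is present in the team's combined observations, but no member can afford to collect it alone.

### 3.2 Epistemic diversity without information

In `ISLAND`, state $i$ has a prior determined by a parameter $\omega_i$ and receives no messages. We now allow $\omega_i$ to be correlated with the world.

**Corollary 3.2** (What priors can contribute)**.** *In the world of Theorem 3.1, let $M$ isolated states start from the seed with local budget $t\le(1-\varepsilon)N$. Let their prior parameters have any joint law with $\mathcal W$, and let all other randomness be independent of these. Then, with mutual information measured in bits,*

$$J\le\frac{\sum_{i=1}^M I(\omega_i;\mathcal W)}{\log_2N}+\frac1N .$$

Priors drawn independently of the world thus give $J\le1/N$, however diverse they are. For polynomial $M$, finding half of the true hypotheses in expectation requires $\Omega(N)$ bits of prior information in total.

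### 3.3 Matching protocols and two-way frontiers

**Proposition 3.3** (Sharing the frontier)**.** *Consider any world with at most $N$ hypotheses and out-degree at most $b$.*

*(i) For every $t\ge1$, an editor and $\lceil N/t\rceil$ states test each reachable hypothesis exactly once, with $C=O(bN\log N)$.*

*(ii) If $\max\{2,\log_2N\}\le t\le N$, a planner and $O(bN/t)$ states do so with $C=O(bN)$.*

For a sufficiently large constant out-degree and polynomial teams, the worst-case cost with a planner is therefore $\Theta(N)$ throughout the range $\log_2N\le t\le(1-\varepsilon)N$. At $t=N$ it drops to zero.

The lower bound uses the fact that a hypothesis hides its other predecessors. When exposure is symmetric, it is enough to report a small random sample of the work.

**Theorem 3.4** (Two-way frontiers)**.** *Let $N$ be sufficiently large. Suppose the frontier is two-way, has at most $N$ hypotheses and maximum degree at most $\Delta$, and lies within distance $R$ of the seed, where $1\le\Delta,R\le N$ are known. For every $2\le t\le N$ there is a protocol without a planner that tests every hypothesis with probability at least $1-1/N$. Each state receives one citation, sends at most one, and tests at most $t$ hypotheses. Moreover,*

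$$\mathbb E[M]=O\!\Big((\Delta R)^2\,\frac Nt\,\log^3N\Big),\qquad \mathbb E[C]=O\big(\mathbb E[M]\log N\big).$$

For polylogarithmic $\Delta$ and $R$, halving the largest workload thus takes polylogarithmically many bits, against $\Omega(N)$ in Theorem 3.1.

## 4 Discussion

**How many scientists?** The answer depends on how hypotheses are exposed. On a shallow two-way frontier of small degree, work can be divided among many states at polylogarithmic overhead, provided each inherits one hypothesis from a predecessor. On a one-way frontier there may be no useful middle ground between one state doing nearly everything and a team exchanging a linear amount of information. Fragmentation there is a consequence of isolation itself, and no acquisition rule removes it.

**Limitations.** Theorem 3.1 is a worst-case result for unknown graphs. It does not contradict the crossovers reported for `ISLAND`, whose formal model is two-way. The out-degree in our construction grows as $\varepsilon\to0$, and the decoy graph can contain cycles. Communication is counted per recipient, so for a public bulletin read by polynomially many states the bound on its length is $\Omega(N/M)$. Without a planner, a factor $\log N$ separates our bounds. Theorem 3.4 controls workloads and communication, but not elapsed time.

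**Implications and future directions.** The contrast between Theorems 3.1 and 3.4 suggests that a discovery system gains from being able to ask which other results would have led to a given hypothesis. It remains open whether the threshold $(1-\varepsilon)N$ persists for out-degree two or for acyclic graphs.

# Supplementary Information

## A Related Work

**Organisation of discovery.** Zollman (2010) and Anonymous (2027) study benefits of separating agents who follow prescribed rules. Zheng et al. (2026) derive critical communication degrees for particular models of multi-agent search. We study the cost of separation when the rules and the protocol may be chosen freely.

**Parallel search.** Work on lists and trees (Fraigniaud et al., 2016; Karp & Zhang, 1993; Wu & Kung, 1991; Cosson & Massoulié, 2026) does not face the problem of recognising a node reached along two routes. Papadimitriou & Ullman (1987) prove communication–time tradeoffs for known computation graphs in which a node needs all its predecessors. Here the graph is unknown and any one predecessor suffices.

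**Space-bounded reachability.** The closest lower bounds concern graph automata (Barnes & Edmonds, 1998; Edmonds et al., 1999). The latter show that such an automaton with space $S\le N^{1-\delta}$ needs time $2^{\Omega(\log^2(N/S))}$ for directed reachability. Hiding rarely reached paths among frequently reached ones is an idea from these papers. A team can be simulated by storing its messages and replaying one state at a time, so their results bear on teams with $t$ and $C$ both well below $N$. They do not reach $t=\Theta(N)$ and do not allow an informed planner. They do, however, charge a shared record only once.

**Techniques.** Guessing a short summary and applying a direct-product bound goes back to Borodin & Cook (1982). Our chains are spines of size-biased branching processes (Lyons et al., 1995). Proposition 3.3(i) is the usual shared-frontier search. Theorem 3.4 adapts the landmarks of Broder et al. (1994) and the distinguished points of van Oorschot & Wiener (1999).

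**Distinction.** The main new ingredient is a nearly critical decoy population attached to a shared pool of dead ends. It extends the communication lower bound to every local budget up to $(1-\varepsilon)N$.

## B Formal Analysis and Proofs

We use three standard inequalities. The first and third are in Boucheron et al. (2013), and the second is due to Hoeffding (1963).

- **Bounded differences.** Suppose that changing one of $m$ independent variables changes a function by at most 2. Then the function deviates from its mean by $x$ or more with probability at most $2e^{-x^2/(2m)}$.
- **Sampling without replacement.** A sample of size $u$ from a $0/1$ population with mean $p$ has sum at most $(p-x)u$ with probability at most $e^{-2ux^2}$.
- **Change of measure.** $\mathbb E_P[f]\le \mathrm{KL}(P\|Q)+\ln\mathbb E_Q[e^f]$.

### B.1 The decoy world

Given $\varepsilon$, fix the constants

$$A=\Big\lceil2\ln\frac{10}\varepsilon\Big\rceil,\quad q=\Big\lceil\frac{5A^2}\varepsilon\Big\rceil,\quad \gamma=\frac{\varepsilon}{200Aq},\quad \mu=1+\gamma,\quad b=\Big\lceil\frac{40A}{\gamma\varepsilon}\Big\rceil .$$

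Let $n$ be the largest multiple of $q$ with $n\le N/(1+\varepsilon/2)$, and put $w=\lceil 8An/(\gamma b)\rceil$. Throughout, $N$ is large in terms of $\varepsilon$, so that

$$(1-\varepsilon)N<(1-\varepsilon/2)n.\tag{1}$$

Let $\chi\ge2$ and $r\ge1$ satisfy $\chi(r+2)\le\gamma n/b$. We will also use

$$\gamma n/b\le\gamma w/16,\qquad 2An/b\le\gamma w/4.\tag{2}$$

The world has $n$ dead ends, $w$ decoys, and $\chi$ chains $h_{a,0},\dots,h_{a,r}$. A balanced binary out-tree rooted at the seed has the chain starts $h_{a,0}$ as its leaves. The total size is at most $n+w+\chi(r+2)\le(1+\varepsilon/2)n\le N$. The true hypotheses are the endpoints $h_{a,r}$.

A *free edge* independently points to a uniform decoy with probability $\mu/b$, and otherwise to a uniform dead end. Each decoy and each endpoint has an ordered list of $b$ free edges. For $l<r$, the hypothesis $h_{a,l}$ also has $b$ ordered edges. One of them, in an independent uniform position, points to $h_{a,l+1}$, and the others are free. Names are assigned by an independent uniform injection. A test returns the ordered list of target names, including repetitions.

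A *blind search* is a procedure whose randomness is independent of the world. It is given the names of a fixed list $\Pi$ of at most $\gamma n/b$ hypotheses, starts with candidates $\{s\}\cup\Pi$, and tests at most $(1-\varepsilon)N$ hypotheses, none of them twice. Here "fixed" means that the members of $\Pi$ are specified by their roles, such as "the fifth decoy", before edges and names are drawn.

Let $\mathcal T$ be the event that at most $2An/b$ of the free edges leaving tested hypotheses point to decoys.

### B.2 Meeting many decoys requires testing almost everything

**Lemma B.1.** *There is $c_0>0$, depending only on $\varepsilon$, such that every blind search has $\Pr(\mathcal T^c)\le e^{-c_0n}$.*

*Proof.* Reveal the free edges in the following order. First reveal those leaving chain hypotheses or decoys in $\Pi$. Their number $m_0$ satisfies

$$m_0\le b\big(\chi(r+1)+|\Pi|\big)\le2\gamma n .$$

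Afterwards, whenever the search tests a decoy outside $\Pi$, reveal its $b$ edges one at a time. We may assume that the $i$-th revealed edge points to $Y_i$, where $Y_1,Y_2,\dots$ are i.i.d. with the law of a free edge.

Put $m_j=jAn/q$ for $1\le j\le q$, and note that $m_0<m_1$. *Checkpoint $j$* is the moment at which exactly $m_j$ edges have been revealed. We show that, except with exponentially small probability, the search never reaches checkpoint $q$.

*Step 1: properties of the sequence.* Call $i\le m_j$ a *$j$-singleton* if $Y_i\notin\Pi$ and $Y_i$ occurs only once among $Y_1,\dots,Y_{m_j}$. Define:

- $I_j$, the set of $j$-singletons;
- $Z_j$, the number of $i\le m_j$ for which $Y_i$ is a decoy;
- $S_j$, the number of $i\in I_j$ for which $Y_i$ is a decoy;
- $F$, the set of dead ends equal to $Y_i$ for some $j$ and some $i\in I_j$.

We have $\mathbb EZ_j=\mu m_j/b$. By (2),

$$\mathbb ES_j\ge\frac{m_j}b\Big(1-\frac{|\Pi|}w-\frac{\mu An}{bw}\Big)\ge\frac{3m_j}{4b}.$$

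Split $\{1,\dots,An\}$ into $q$ consecutive blocks of equal length. A dead end outside $\Pi$ belongs to $F$ if it is drawn at least once and never twice in the same block. It is never drawn with probability at most $e^{-A/2}\le\varepsilon/10$. It is drawn twice in some block with probability at most $A^2/(2q)\le\varepsilon/10$. Since $|\Pi|\le\varepsilon n/10$, we obtain $\mathbb E|F|\ge(1-0.3\varepsilon)n$.

Changing one $Y_i$ changes each of $Z_j$, $S_j$ and $|F|$ by at most 2. Hence, except with probability $e^{-\Omega_\varepsilon(n)}$, for all $j$,

$$Z_j\le\frac{(1+2\gamma)m_j}{b},\qquad S_j\ge\frac{m_j}{2b},\qquad |F|\ge(1-0.4\varepsilon)n.\tag{3}$$

*Step 2: few decoys remain untested.* To reach checkpoint $j$, the search must test at least $(m_j-m_0)/b$ distinct decoys outside $\Pi$. Each was a candidate, so each occurs among $Y_1,\dots,Y_{m_j}$. Under (3), the number of $j$-singletons whose target is an untested decoy is therefore at most

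$$Z_j-\frac{m_j-m_0}{b}\le\frac{2\gamma m_j+2\gamma n}{b}\le\frac{4\gamma An}{b}.\tag{4}$$

*Step 3: few singletons remain untested.* Fix $j$. Condition on the following data:

- $I_j$, $S_j$, and the values $Y_i$ for $i\le m_j$ outside $I_j$;
- the names carried by $Y_1,\dots,Y_{m_j}$, by $\Pi$, and by all chain and tree hypotheses;
- the positions of the chain edges and the randomness of the search.

The $Y_i$ are i.i.d. and the names are uniform. So the singletons that point to decoys form a uniformly random $S_j$-subset of $I_j$. Until checkpoint $j$, the search is determined by the conditioning and by the kinds, decoy or dead end, of the singletons it has tested.

List $I_j$ in the order in which the search tests its members before it reaches checkpoint $j$ or halts. Append the remaining members in increasing order. Each next member of the list is determined by the kinds of the earlier ones. The decoys therefore occupy a uniformly random set of positions in the list.

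Let $u=\lceil16\gamma An\rceil$. Suppose that (3) holds and that checkpoint $j$ is reached with at least $u$ singletons untested. By (4), the last $u$ positions contain at most $u/(4b)$ decoys. But the proportion of decoys in the whole list is $S_j/|I_j|\ge1/(2b)$. By the bound for sampling without replacement, this event has probability at most $e^{-u/(8b^2)}$.

*Step 4: conclusion.* Except with probability $e^{-\Omega_\varepsilon(n)}$, (3) holds and fewer than $u$ singletons are untested at every checkpoint reached. If checkpoint $q$ were reached, the search would then have tested at least

$$|F|-qu\ge(1-0.4\varepsilon)n-0.08\varepsilon n-q\ge(1-\varepsilon/2)n$$

dead ends, contradicting (1). So fewer than $An$ edges are revealed, and at most $Z_q\le2An/b$ of them point to decoys. Every free edge leaving a tested hypothesis has been revealed, so $\mathcal T$ holds. ∎

### B.3 Following chains requires meeting many decoys

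**Lemma B.2.** *For every blind search and every integer $K\ge1$, the probability that $\mathcal T$ holds and the search tests the endpoints of at least $K$ chains disjoint from $\Pi$ is at most $\big(N^2e^{-\gamma r/4}\big)^K$.*

*Proof.* Fix a set $\mathcal A$ of $K$ chains disjoint from $\Pi$. For each $a\in\mathcal A$, fix an index $i_a\le N$. There are at most $N^{2K}$ such choices. Let $\mathcal E$ be the event that $\mathcal T$ holds and that, for every $a\in\mathcal A$, the $i_a$-th test is the endpoint $h_{a,r}$. Put $L=Kr$. It suffices to prove $\Pr(\mathcal E)\le e^{-\gamma L/4}$.

Call the $L$ hypotheses $h_{a,l}$ with $a\in\mathcal A$ and $l\ge1$ *hidden*. Each has exactly one incoming edge. On $\mathcal E$, the search has therefore tested every member of every chain in $\mathcal A$.

Call a hypothesis *anonymous* if it is hidden or is one of the $w'\ge w-|\Pi|$ decoys outside $\Pi$. Condition on the names of all other hypotheses, on the set $\mathcal U$ of anonymous names, on the positions of chain edges outside $\mathcal A$, and on the randomness of the search.

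Modify the search so that it ignores the truth values of anonymous hypotheses. It instead treats the tests numbered $i_a$ as true and all other anonymous tests as false. This does not change its behaviour on $\mathcal E$. The result is a deterministic decision tree whose answers are lists of names. We let it halt on any answer for which it is undefined.

*Probability of a transcript.* Let $\tau$ be a complete transcript that can occur on $\mathcal E$. It determines the names of the endpoints. Following unique incoming edges backwards, it also determines the names of all hidden hypotheses and the positions of all $L$ chain edges in $\mathcal A$.

Suppose that $\tau$ contains $x$ free edges to decoys and $y$ free edges to dead ends, and put $\theta=(1-\mu/b)/n$. The prescribed positions have probability $b^{-L}$. The prescribed hidden names have probability $w'!/(w'+L)!\le(w')^{-L}$. Hence

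$$\Pr(\tau,\mathcal E)\le b^{-L}(w')^{-L}\Big(\frac{\mu}{bw}\Big)^{x}\theta^{y}.$$

*A reference world.* Define a second law $\Pr^\circ$ on graphs with the same names. Under $\Pr^\circ$, every name in $\mathcal U$ is a decoy, so there are $w+L$ decoys. The starts of the chains in $\mathcal A$ have $b$ free edges. A free edge chooses uniformly among all $w+L$ decoys with total probability $\mu/b$. Everything else is unchanged. The $L$ chain edges of $\tau$ are now free edges to decoys, so

$${\Pr}^\circ(\tau)=\Big(\frac{\mu}{b(w+L)}\Big)^{x+L}\theta^{y}.$$

Dividing,

$$\frac{\Pr(\tau,\mathcal E)}{\Pr^\circ(\tau)}\le\Big(\frac{w+L}{\mu w'}\Big)^L\Big(1+\frac Lw\Big)^{x}\le\Big(\frac1\mu\cdot\frac{w+L}{w'}\cdot e^{x/w}\Big)^L .$$

We bound the three factors. First, $1/\mu\le e^{-3\gamma/4}$. Second, both $L$ and $|\Pi|$ are at most $\gamma w/16$ by (2), so $(w+L)/w'\le e^{\gamma/4}$. Third, $\mathcal T$ and (2) give $x/w\le\gamma/4$. The ratio is thus at most $e^{-\gamma L/4}$.

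Distinct complete transcripts are disjoint events under $\Pr^\circ$. Summing over $\tau$ proves the claim. ∎

### B.4 Proofs for Sections 3.1 and 3.2

**Proof of Theorem 3.1.** Put $\lambda=\log_2N$ and

$$c_1=\min\Big\{\frac\gamma b,\frac{c_0}4\Big\},\qquad r=\Big\lceil\frac4\gamma\ln(MN^7)\Big\rceil,\qquad \chi=\Big\lfloor\frac{c_1n}{r+2}\Big\rfloor .$$

If $c$ is small enough in terms of $\varepsilon$, then $M\le e^{cN}$ implies $M\le e^{c_0n/4}$ and $\chi\ge\max\{2,\,cN/\log(MN)\}$. The endpoints lie within distance $r+\lceil\log_2\chi\rceil\le c^{-1}\log(MN)$ of the seed. Also

$$N^2e^{-\gamma r/4}\le\frac1{MN^5},\qquad \chi\le\frac{c_1n}\lambda.\tag{5}$$

Specify citations by the roles of the cited hypotheses. The number $W_\ell$ of words of cost $\ell$ satisfies $W_0=1$ and $W_\ell\le2W_{\ell-1}+NW_{\ell-\lceil\lambda\rceil}$, where terms with negative index vanish. By induction, $W_\ell\le4^\ell$.

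Fix a state and a word of cost $\ell\le c_1n$. Run the state on this word, stopping it if it would exceed its local budget or test a non-candidate. This is a blind search with $|\Pi|\le\ell/\lambda$. Call the pair *bad* if the search tests the endpoints of at least $K=\lfloor\ell/\lambda\rfloor+1$ chains disjoint from $\Pi$. By Lemmas B.1 and B.2 and (5), the pair is bad with probability at most

$$(MN^5)^{-K}+e^{-c_0n}\le\frac{8^{-\ell}}{MN^2}+e^{-c_0n}.$$

Summing over states and words, some pair is bad with probability at most

$$\frac{2}{N^2}+2M\,4^{c_1n}e^{-c_0n}\le\frac2{N^2}+2e^{-0.4c_0n}\le\frac1N .$$

Suppose that no pair is bad, and consider any words that the planner may choose. A state whose word has cost $\ell\le c_1n$ tests at most $\ell/\lambda$ endpoints of chains that meet $\Pi$, and at most $\ell/\lambda$ endpoints of other chains. A state whose word has cost $\ell>c_1n$ tests at most $\chi<\ell/\lambda$ endpoints, by (5). Summing over states gives $D\le2C/\lambda$. ∎

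**Proof of Corollary 3.2.** Let $D_i$ count the true hypotheses tested by state $i$. Let $Q$ be the law under which $\omega_i$ and $\mathcal W$ are independent, with their given marginals. Under $Q$, the state is a blind search with $\Pi=\varnothing$. Lemmas B.1 and B.2 and (5) give

$$\mathbb E_Q\big[N^{D_i}\big]\le1+\sum_{K\ge1}N^K(MN^5)^{-K}+N^\chi e^{-c_0n}\le1+\frac2{MN^4}+e^{-3c_0n/4}.$$

The divergence of the true law from $Q$ is $I(\omega_i;\mathcal W)\ln2$. The change-of-measure inequality with $f=D_i\ln N$ yields

$$\mathbb E[D_i]\ln N\le I(\omega_i;\mathcal W)\ln2+\frac2{MN^4}+e^{-3c_0n/4}.$$

Sum over $i$, using $D\le\sum_iD_i$ and $M\le e^{c_0n/4}$. ∎

### B.5 Proofs for Section 3.3

**Proof of Proposition 3.3.** For (i), the editor keeps the list of exposed, untested hypotheses and cites them one at a time to a state with budget remaining. The state replies with at most $b$ citations and a terminating bit.

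For (ii), take a spanning out-tree of the reachable hypotheses. Repeatedly remove a minimal rooted subtree, consisting of a vertex and all its remaining descendants, with more than $(t-1)/b$ vertices. By minimality it has at most $t$ vertices. Together with the final remainder, this gives at most $bN/(t-1)+1$ pieces. The planner describes each piece to one state by citing its root and sending $b$ bits per vertex to mark the edges in the piece. Since $t\ge\log_2N$, the total cost is $O(bN)$. ∎

**Proof of Theorem 3.4.** Let $P$ be the symmetric walk that moves to each neighbour with probability $1/\Delta$ and otherwise stays. Its energy is $\mathcal D(f)=\Delta^{-1}\sum_{\{x,y\}}(f(x)-f(y))^2$, summed over edges. Put $\varrho=2\Delta R$. Any two hypotheses are joined by a path of at most $2R$ edges, so Cauchy–Schwarz gives

$$(f(x)-f(y))^2\le\varrho\,\mathcal D(f)\quad\text{for all }x,y,f.\tag{6}$$

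All effective resistances are therefore at most $\varrho$. For a symmetric walk started at $x\neq s$, the expected number of visits to $x$ before hitting $s$ equals the effective resistance between them (Lyons & Peres, 2016, Ch. 2).

*The protocol.* Let $a=\lceil10\log_2N\rceil$. If $t<4a^2\varrho$, put $p=1$. Otherwise put $k=\lfloor(t-2)/(2a\varrho)\rfloor\ge a$ and $p=a/k$. In both cases $p=O(a^2\varrho/t)$.

Shared randomness makes each name a *landmark* independently with probability $p$, and the seed is always a landmark. Let $U$ be the set of landmark hypotheses. The editor processes the seed, and then each newly reported landmark once, by citing it to a $\mathrm{Poisson}(a\varrho)$ number of fresh states.

Each state runs $P$ from its citation and tests the hypotheses it occupies. It stops at the first positive time at which it occupies a landmark, and reports that landmark. If this has not happened after $t-1$ steps, it reports failure with one bit. Thus $\mathbb E[M]\le a\varrho(1+pN)$, which gives both resource bounds.

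*Failures are rare.* Sample in advance a $\mathrm{Poisson}(a\varrho)$ number of infinite walks from every hypothesis, independently of $U$. If $p=1$, none fails.

Otherwise, from any starting point, the expected time until the walk hits $s$ or has visited $k$ distinct hypotheses is at most $k\varrho$. Indeed, each newly visited hypothesis contributes at most $\varrho$ expected visits before $s$ is hit. By Markov's inequality, one of these two events occurs within $2k\varrho$ steps with probability at least $1/2$.

Apply this to $a$ consecutive blocks after the first step. A set of $k$ hypotheses contains no landmark with probability at most $e^{-a}$. A given walk therefore fails with probability at most $2^{-a}+e^{-a}$, and some walk fails with probability at most $Na\varrho\,2^{1-a}\le N^{-2}$.

*Every hypothesis is reached.* Fix $U$ and a hypothesis $v$, and put $U'=U\cup\{v\}$. Consider the protocol with landmark set $U'$ and no step limit. Let $P'(x,y)$ be the probability that the first visit to $U'$ at a positive time, starting from $x\in U'$, occurs at $y$. Path reversal shows that $P'$ is symmetric.

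For $\varnothing\ne S\subsetneq U'$, let $f(z)$ be the probability that the walk from $z$ first meets $U'$ in $S$, with time zero included. Then $f=\mathbf 1_S$ on $U'$, and $f$ is harmonic elsewhere. By (6),

$$\sum_{x\in S,\;y\in U'\setminus S}P'(x,y)=\langle f,(I-P)f\rangle=\mathcal D(f)\ge1/\varrho .\tag{7}$$

Let $H$ be the multigraph on $U'$ with an independent $\mathrm{Poisson}(a\varrho P'(x,y))$ number of edges between each pair. By Poisson splitting, the editor explores the component of $s$ in a copy of $H$. Each pair is decided by the walks from whichever of its endpoints is processed first.

Write $H$ as the union of $a$ independent multigraphs with intensities $\varrho P'$, and add them one at a time. While there are several components, (7) shows that each gains an outgoing edge with probability at least $1-e^{-1}>1/2$. The number of components falls by at least half the number that gain such an edge, and hence by at least a quarter in expectation. So $H$ is disconnected with probability at most $N(3/4)^a$.

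If $H$ is connected, the modified protocol reaches $v$. If no walk fails, the actual protocol agrees with the modified one until a walk first occupies $v$, so it tests $v$. A union bound over $v$ gives total failure probability at most $N^{-2}+N^2(3/4)^a\le1/N$. ∎
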